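\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\bvec}[1]{\bm{#1}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\opnorm}[1]{\left\|#1\right\|_{2\to 2}}
\newcommand{\abs}[1]{\left|#1\right|}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{define}{Definition}[section]

\title{A Short Proof of the Recovery Guarantee for Two Stage Generalized Block Orthogonal Matching Pursuit (TSGBOMP)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The TSGBOMP algorithm of Mukhopadhyay and Chakraborty recovers a block sparse signal without knowing where its blocks begin. Its recovery guarantee was obtained by analyzing the two stages of the algorithm separately, with a further argument for complex data. This paper gives a short, self-contained proof in which one estimate on the residual correlations settles both stages and the stopping rule, for real and complex data alike. The proof uses the same restricted isometry constant as the original one, and needs a single condition that follows from either of the two original sets of hypotheses. It also accounts for the extra columns that are selected along with a short cluster. For fixed block parameters and dynamic range, the admissible isometry constant for $K$ blocks improves from order $1/K$ to order $1/\sqrt{K}$.
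\end{abstract}

\section{Introduction}
\label{sec:intro}
Compressed sensing is concerned with reconstructing a sparse vector from few linear measurements. Orthogonal matching pursuit (OMP)~\cite{pati} does this greedily, by alternating between selecting the column best correlated with the residual and solving a least squares problem. When the nonzero entries fill a few blocks of a known partition, block OMP (BOMP)~\cite{eldar} selects a block at a time. Sharp conditions for its success, in terms of a block version of the restricted isometry property (RIP)~\cite{candes}, were found by Wen \emph{et al.}~\cite{wen}, and their noise requirement was relaxed by Li and Wen~\cite{liwen}.

If the partition is unknown, one can slide a block along the signal and keep its best position~\cite{kannu}. Mukhopadhyay and Chakraborty~\cite{mc} combined this search with a preliminary BOMP-like choice of a window, and called the result two stage generalized block OMP (TSGBOMP). Their main result~\cite[Theorem 4.1]{mc} guarantees support recovery under a pseudoblock-interleaved block RIP.\footnote{All statements about~\cite{mc}, and all theorem and section numbers, refer to the arXiv version. We have not compared it with the full text of the journal version. We know of no proof by other authors.} Its proof rests on seven lemmas about this RIP. The first stage is treated through a quadratic identity from~\cite{wen}. The second needs a further use of that identity, a lower bound for projected columns and an analysis of the phases of the correlations, which leads to different conditions for real and complex data.

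Here we instead measure how far the vector $\bvec{x}^k+\bvec{\Phi}^H\bvec{r}^k$, formed from the current estimate and residual, is from the unknown vector $\bvec{x}$. The tools are known ones. This vector, its use together with the normal equations, and the comparison of two disjoint index sets at the cost of a factor $\sqrt2$ come from the analysis of hard thresholding pursuit~\cite{foucart,bouchot}. Correlations serve as a proxy for the unrecovered signal in~\cite{needell,davenport}, and splitting a vector into pieces to which an RIP applies is standard~\cite{needell,baraniuk}. Our covering lemma merges Lemmas 4.3 and 4.4 of~\cite{mc}, and borrows from there the idea of moving a cluster to make room. Everything that we use is proved below.

The contributions are as follows: 1) We derive the success of both stages from one inequality, with no projected matrices, quadratic identities or phases. 2) We replace the real and the complex conditions of~\cite{mc} by one weaker condition. 3) We control the columns outside the support that are selected along with a short cluster. In~\cite[Section IV-C]{mc}, the selected indices and the remaining clusters are together counted as $K$ blocks, a count which leaves these columns out. 4) We verify that the algorithm does not stop prematurely.

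\section{Notations}
\label{sec:notations}
We write $[n]=\{1,\dots,n\}$. An \emph{interval} is a set of consecutive elements of $[n]$, and its \emph{length} is its cardinality. The superscript $H$ stands for the conjugate transpose. For $A\subseteq[n]$, the vector $\bvec{v}_A$ agrees with $\bvec{v}$ on $A$ and vanishes elsewhere, and $\bvec{\Phi}_A$ consists of the columns of $\bvec{\Phi}$ indexed by $A$. The smallest and largest moduli of the nonzero entries of $\bvec{x}$ are $x_{\min}$ and $x_{\max}$. Positive integers $b,p,K,L$ are fixed, with $L$ dividing $n$, and
\begin{equation*}
B=pb\le L,\qquad B'=B-b+1,\qquad L'=L+2B-b .
\end{equation*}
The \emph{windows} are the $n/L$ intervals of length $L$ that partition $[n]$. A \emph{block} is any interval of length $b$, and a \emph{cluster} is an interval made of between $1$ and $p$ adjacent blocks. A \emph{pattern} is a union of clusters, any two of which have at least $L'$ indices between them.

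\section{The TSGBOMP Algorithm}
\label{sec:algorithm}
The measurements are $\bvec{y}=\bvec{\Phi x}+\bvec{e}$, with $\bvec{\Phi}\in\complex^{m\times n}$ and $\norm{\bvec{e}}\le\epsilon$. Real data are a special case. As in~\cite{mc}, the support $S=\supp(\bvec{x})$ is a pattern with $K$ blocks. Its clusters are called \emph{true} clusters, and $s\le K$ denotes their number. Table~\ref{tab:alg} restates the algorithm in terms of index sets. Ties, including those among least squares solutions, may be broken arbitrarily.

\begin{table}[ht]
\centering\normalsize
\begin{tabular}{p{0.85\textwidth}}
\hline
\textbf{Initialize:} $k=0$, $\Lambda^0=\emptyset$, $\bvec{x}^0=\bvec{0}$, $\bvec{r}^0=\bvec{y}$.\\
\textbf{While} $\norm{\bvec{r}^k}\ge\epsilon$ and $k<K$:\\
\quad 1) Increase $k$ by one.\\
\quad 2) Let $W^k$ maximize $\norm{\bvec{\Phi}_W^H\bvec{r}^{k-1}}$ over all windows $W$.\\
\quad 3) Let $J^k$ maximize $\norm{\bvec{\Phi}_J^H\bvec{r}^{k-1}}$ over all intervals $J$ of length $B$ that meet $W^k$.\\
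\quad 4) Put $\Lambda^k=\Lambda^{k-1}\cup J^k$.\\
\quad 5) Let $\bvec{x}^k$ minimize $\norm{\bvec{y}-\bvec{\Phi u}}$ subject to $\supp(\bvec{u})\subseteq\Lambda^k$, and put $\bvec{r}^k=\bvec{y}-\bvec{\Phi x}^k$.\\
\textbf{Output:} $\Lambda^k$ and $\bvec{x}^k$.\\
\hline
\end{tabular}
\caption{The TSGBOMP algorithm of~\cite{mc}}
\label{tab:alg}
\end{table}

\section{Signal Recovery Using TSGBOMP}
\label{sec:recovery}

\subsection{The pseudoblock interleaved block sparse (PIBS) structure}
\begin{define}
\label{def:ric}
A PIBS support is a disjoint union of a pattern with at most $K-1$ blocks and at most two intervals of length $L'$, called pseudoblocks. We put
\begin{equation*}
\delta=\max\left\{\opnorm{\bvec{\Phi}_Q^H\bvec{\Phi}_Q-\bvec{I}}:\ Q\text{ is a PIBS support}\right\}.
\end{equation*}
\end{define}
This is the constant $\delta_{b,p,L',L'}(K-1,2)$ of~\cite{mc}. That paper assumes throughout that $n$ is large enough to hold the structures involved. We need only $n\ge(K-1)b+2L'$.

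\begin{lem}[Covering]
\label{lem:cover}
If $A$ is a pattern with at most $K-1$ blocks and $I,I'$ are any intervals of length at most $L'$, then $A\cup I\cup I'$ is contained in a PIBS support.
\end{lem}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}
Passing to a submatrix does not increase the operator norm. Hence, whenever $A\cup D$ is contained in a PIBS support, every $\bvec{v}\in\complex^n$ satisfies
\begin{equation}
\label{eq:rip}
\norm{\big((\bvec{\Phi}^H\bvec{\Phi}-\bvec{I})\bvec{v}_A\big)_D}\le\delta\norm{\bvec{v}_A},
\qquad\text{and}\qquad
\opnorm{\bvec{\Phi}_D}\le\sqrt{1+\delta}.
\end{equation}

\subsection{Recovery guarantee}
To state the hypotheses of~\cite[Theorem 4.1]{mc}, put
\begin{equation*}
F=\sqrt{B'b}\left(\frac{K}{4B'}+\frac{\sqrt{K+1}+1}{1+\delta}\right),
\qquad
N=\frac{\sqrt{2(1+B')(1+\delta)}\,\epsilon}{1-\delta\sqrt{2K+1}} .
\end{equation*}
They are $\delta<1/\sqrt{2K+1}$ together with
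\begin{align}
\label{eq:real}
x_{\min}&>\delta F\,x_{\max}+N &&\text{(real case)},\\
\label{eq:complex}
x_{\min}&>\frac{\delta\sqrt{Kb}+\delta(1-\delta^2)F}{\sqrt{(1-\delta^2)^2+\delta^2}}\,x_{\max}+N &&\text{(complex case)}.
\end{align}

\begin{thm}
\label{thm:main}
Let the data be real or complex, let $\gamma=\delta\sqrt{B'+1}$, and suppose that
\begin{equation}
\label{eq:main}
x_{\min}>\gamma\norm{\bvec{x}}+2\sqrt{1+\delta}\,\epsilon .
\end{equation}
Then TSGBOMP recovers the support of $\bvec{x}$ in $s\le K$ iterations. Precisely:
\begin{enumerate}
\item[(a)] The first $s$ iterations are carried out, and $J^1\cap S,\dots,J^s\cap S$ are exactly the $s$ true clusters. Thus $S\subseteq\Lambda^s$, with equality if every true cluster has length $B$. Moreover, $\norm{\bvec{r}^k}>\epsilon$ for $k<s$, and $\norm{\bvec{r}^s}\le\norm{\bvec{e}}$.
\item[(b)] The $Kb$ entries of $\bvec{x}^s$ of largest modulus are exactly those indexed by $S$. If $\bvec{e}=\bvec{0}$, then $\bvec{x}^s=\bvec{x}$.
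\end{enumerate}
Condition~\eqref{eq:main} holds whenever $\delta<1/\sqrt{2K+1}$ and either~\eqref{eq:real} or~\eqref{eq:complex} holds.
\end{thm}
\begin{proof}
The proof occupies Sections~\ref{sec:error}--\ref{sec:overall}.
\end{proof}

Part (a) is exact recovery in the sense of~\cite[Section IV-D]{mc}, where a step succeeds if the selected interval covers a new true cluster. The equality $\Lambda^s=S$ is impossible when some true cluster is shorter than $B$, even for $\bvec{\Phi}=\bvec{I}$, since each $J^k$ has length $B$. Part (b) identifies $S$ exactly in that case too. By (a), the loop ends at $k=s$ unless $s<K$ and $\norm{\bvec{r}^s}=\norm{\bvec{e}}=\epsilon$. In that borderline case it goes on to append further intervals, which a strict inequality in the loop test would prevent.

For noiseless measurements of a signal with $x_{\min}=x_{\max}$, condition~\eqref{eq:main} reads $\delta<1/\sqrt{(B'+1)Kb}$, whereas~\eqref{eq:real} forces $\delta<4\sqrt{B'/b}\,/K$.

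\subsection{The correlation error after $k$ steps}
\label{sec:error}
We assume~\eqref{eq:main} and argue by induction. Let $0\le k\le s$. Suppose that $k$ steps have been carried out, and that the true clusters can be numbered $C_1,\dots,C_s$ so that $C_i\subseteq J^i$ for $i\le k$. This is vacuous for $k=0$.

Put $Z_i=J^i$ for $i\le k$ and $Z_i=C_i$ for $i>k$. Each $Z_i$ extends at most $B-b$ indices beyond $C_i$, and $2(B-b)<L'$, so the $Z_i$ are disjoint. In particular $Z_i\cap S=C_i$. Write $\Lambda=\Lambda^k$. Let $U=S\setminus\Lambda=C_{k+1}\cup\dots\cup C_s$ be the undetected part of the support, and call $P=\Lambda\setminus S$ the \emph{padding}. Define
\begin{equation}
\label{eq:g}
\bvec{v}=\bvec{x}-\bvec{x}^k,\qquad
\bvec{c}=\bvec{\Phi}^H\bvec{r}^k,\qquad
\bvec{g}=\bvec{c}-\bvec{v}=(\bvec{\Phi}^H\bvec{\Phi}-\bvec{I})\bvec{v}+\bvec{\Phi}^H\bvec{e}.
\end{equation}
The normal equations give $\bvec{c}_\Lambda=\bvec{0}$, and $\bvec{x}^k$ vanishes outside $\Lambda$. Therefore
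\begin{equation}
\label{eq:onoff}
\bvec{g}=\bvec{x}^k-\bvec{x}\ \text{ on }\Lambda,
\qquad
\bvec{g}=\bvec{c}-\bvec{x}\ \text{ outside }\Lambda .
\end{equation}
A \emph{test set} is a set $D=I\cup Z_i$, where $1\le i\le s$ and $I$ is an interval of length at most $L$. Let $M$ be the maximum of $\norm{\bvec{g}_D}$ over all test sets, and let $\eta=\sqrt{1+\delta}\,\norm{\bvec{e}}$. The RIP bounds $M$ in terms of $\bvec{v}$, while~\eqref{eq:onoff} bounds $\bvec{v}_\Lambda$ in terms of $M$. The next lemma combines the two bounds.

\begin{lem}
\label{lem:error}
We have
\begin{equation}
\label{eq:self}
\sqrt2\,M\le\gamma\sqrt{\norm{\bvec{x}_U}^2+2kM^2}+\sqrt2\,\eta ,
\end{equation}
and consequently
\begin{equation}
\label{eq:small}
\sqrt2\,M\le\gamma\norm{\bvec{x}}+\sqrt2\,\eta<x_{\min}.
\end{equation}
\end{lem}
\begin{proof}
Label each padding index $j\in J^l\setminus C_l$ by its signed distance from $C_l$, which is one of $\pm1,\dots,\pm(B-b)$. Let $P_1,\dots,P_q$ be the nonempty classes of equally labelled indices. Since also $\abs{P}\le k(B-b)$, we have $q\le h(B-b)$, where $h=\min\{k,2\}$.

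Fix a test set $D=I\cup Z_i$. For each $A\in\{S,P_1,\dots,P_q\}$, the set $A\setminus Z_i$ lies in a pattern with at most $K-1$ blocks. This is clear for $A=S$. If $A$ has label $-t$, then $A\setminus Z_i$ consists of the indices $\min C_l-t$ for certain $l\ne i$. It is covered by the first blocks of these $C_l$, all shifted left by $t$, and the shifted blocks are still in $[n]$ and still separated. For the label $+t$, shift the last blocks to the right.

By Lemma~\ref{lem:cover}, the bounds~\eqref{eq:rip} thus apply to $D$ and each such $A$. Insert $\bvec{v}=\bvec{v}_S+\sum_t\bvec{v}_{P_t}$ in~\eqref{eq:g}, use $\sum_t\norm{\bvec{v}_{P_t}}\le\sqrt q\norm{\bvec{v}_P}$, and maximize over $D$. This gives
\begin{align}
\sqrt2\,M&\le\delta\left(\sqrt2\norm{\bvec{v}_S}+\sqrt{B-b}\,\sqrt{2h}\norm{\bvec{v}_P}\right)+\sqrt2\,\eta\nonumber\\
\label{eq:cs}
&\le\gamma\sqrt{\norm{\bvec{v}_S}^2+2h\norm{\bvec{v}_P}^2}+\sqrt2\,\eta ,
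\end{align}
where the second step is the Cauchy--Schwarz inequality with $2+(B-b)=B'+1$.

Next, $h\norm{\bvec{g}_\Lambda}^2\le kM^2$. This is immediate for $k\le1$. For $k\ge2$, add the inequalities $\norm{\bvec{g}_D}^2\le M^2$ for the $k$ test sets $J^1\cup J^2,\dots,J^{k-1}\cup J^k,J^k\cup J^1$, which cover $\Lambda$ twice. Since $\bvec{v}_U=\bvec{x}_U$ and $\bvec{v}_\Lambda=-\bvec{g}_\Lambda$, and since $h\ge1$ unless $\Lambda$ is empty,
\begin{equation*}
\norm{\bvec{v}_S}^2+2h\norm{\bvec{v}_P}^2
\le\norm{\bvec{x}_U}^2+2h\norm{\bvec{g}_\Lambda}^2
\le\norm{\bvec{x}_U}^2+2kM^2 .
\end{equation*}
Together with~\eqref{eq:cs}, this proves~\eqref{eq:self}.

Finally, $\norm{\bvec{x}_U}^2+kx_{\min}^2\le\norm{\bvec{x}}^2$, because $k$ true clusters lie outside $U$. If $\sqrt2M\ge x_{\min}$, then multiplying~\eqref{eq:self} by $x_{\min}/(\sqrt2M)\le1$ yields $x_{\min}\le\gamma\norm{\bvec{x}}+\sqrt2\eta$, contrary to~\eqref{eq:main}. So $2M^2<x_{\min}^2$, and substituting this in the right hand side of~\eqref{eq:self} gives~\eqref{eq:small}.
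\end{proof}

\subsection{Identifying a correct window at step $k+1$}
\label{sec:window}
Let $k<s$. Take any $j\in U$, say $j\in C_i$, and any interval $I$ of length at most $L$. By~\eqref{eq:onoff}, $c_j=x_j+g_j$, while outside $U$ each entry of $\bvec{c}$ is either zero or the corresponding entry of $\bvec{g}$. The sets $\{j\}$ and $I\setminus U$ are disjoint parts of the test set $I\cup C_i$. Hence, by~\eqref{eq:small},
\begin{equation}
\label{eq:key}
\abs{c_j}-\norm{\bvec{c}_{I\setminus U}}
\ge x_{\min}-\abs{g_j}-\norm{\bvec{g}_{I\setminus U}}
\ge x_{\min}-\sqrt2\,M>0 .
\end{equation}
Also, by~\eqref{eq:rip}, \eqref{eq:small} and~\eqref{eq:main},
\begin{equation*}
\sqrt{1+\delta}\norm{\bvec{r}^k}\ge\abs{c_j}\ge x_{\min}-M\ge x_{\min}-\gamma\norm{\bvec{x}}-\eta>\sqrt{1+\delta}\,\epsilon .
\end{equation*}
Thus $\norm{\bvec{r}^k}>\epsilon$, and step $k+1$ is carried out. A window $W$ disjoint from $U$ has $\norm{\bvec{c}_W}<\abs{c_j}$ by~\eqref{eq:key}, so it loses to the window containing $j$. Therefore $W^{k+1}$ meets a true cluster $C\subseteq U$.

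\subsection{True cluster selection at step $k+1$}
\label{sec:cluster}
Let $J=J^{k+1}$. The interval $J\cup W^{k+1}$ has length less than $L+B\le L'$, so it meets no true cluster other than $C$. Suppose that some $j\in C$ lies outside $J$. Then~\eqref{eq:key} gives
\begin{equation*}
\norm{\bvec{c}_J}^2=\norm{\bvec{c}_{J\cap C}}^2+\norm{\bvec{c}_{J\setminus U}}^2
<\norm{\bvec{c}_{J\cap C}}^2+\abs{c_j}^2\le\norm{\bvec{c}_C}^2 .
\end{equation*}
Any interval of length $B$ containing $C$ meets $W^{k+1}$, and would thus have been preferred to $J$. Hence $C\subseteq J^{k+1}$, and the induction is complete.

\subsection{Overall success}
\label{sec:overall}
The induction reaches $k=s$, where $U=\emptyset$ and $S\subseteq\Lambda^s$. Then $\bvec{x}$ is feasible in the least squares problem, so $\norm{\bvec{r}^s}\le\norm{\bvec{e}}$. This finishes part (a).

For part (b), apply Lemma~\ref{lem:error} with $k=s$. Any $j\in S$ and $l\notin S$ lie in a common test set, and $x^s_l$ is $g_l$ or $0$. So~\eqref{eq:onoff} gives
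\begin{equation*}
\abs{x^s_j}-\abs{x^s_l}\ge x_{\min}-\abs{g_j}-\abs{g_l}\ge x_{\min}-\sqrt2\,M>0 .
\end{equation*}
If $\bvec{e}=\bvec{0}$, then~\eqref{eq:self} reads $M\le\gamma\sqrt s\,M$, where $\gamma\sqrt s\le\gamma\norm{\bvec{x}}/x_{\min}<1$. Hence $M=0$, and $\bvec{x}^s=\bvec{x}$ by~\eqref{eq:onoff}.

It remains to derive~\eqref{eq:main} from the hypotheses of~\cite{mc}. Let $\delta<1/\sqrt{2K+1}$. Then $\sqrt{K+1}+1\ge(1+\delta)\sqrt{K+1}$, so
\begin{equation*}
\frac{F^2}{b}\ge B'\left(\frac{K}{4B'}+\sqrt{K+1}\right)^2
=B'K+\left(B'+\frac{K^2}{16B'}\right)+\frac K2\sqrt{K+1}\ge(B'+1)K ,
\end{equation*}
because each of the last two summands is at least $K/2$. As $\norm{\bvec{x}}\le\sqrt{Kb}\,x_{\max}$, we get $\delta Fx_{\max}\ge\gamma\norm{\bvec{x}}$. Also $N\ge2\sqrt{1+\delta}\,\epsilon$, since $B'\ge1$. Thus~\eqref{eq:real} implies~\eqref{eq:main}.

In turn, \eqref{eq:complex} implies~\eqref{eq:real}. Its denominator is at most $1$ and $x_{\min}\le x_{\max}$, so it forces $\delta(1-\delta^2)F<1$. Since $\delta<1/\sqrt3$, this gives $\delta^2F\le\delta/(1-\delta^2)<1\le\sqrt{Kb}$. The numerator in~\eqref{eq:complex}, and hence the whole fraction, is therefore at least $\delta F$. This completes the proof of Theorem~\ref{thm:main}.

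\appendices
\section{Proof of Lemma~\ref{lem:cover}}
\label{app:cover}
Discard the clusters of $A$ that are contained in $I$ or in $I'$, and then remove from $I$ and $I'$ the indices of the remaining clusters. The union is unchanged, and $I,I'$ are only trimmed at their ends. So we may assume that $I$ and $I'$ are intervals disjoint from $A$. We may also assume that they are nonempty, by replacing an empty one with any single index outside $A$.

We place two pseudoblocks in turn. Call an index \emph{free} if it lies in no cluster and in no pseudoblock placed so far. Initially there are at least $2L'$ free indices. Let $X$ be $[n]$ before the first placement, and one of the two sides of the first pseudoblock afterwards. If $X$ has at least $L'$ free indices, the following operations are available.

\begin{enumerate}
\item[(i)] \emph{Cover the first $L'$ free indices of $X$.} If they form an interval, make it a pseudoblock. Otherwise they are interrupted by a cluster. Fewer than $L'$ free indices of $X$ precede such a cluster, so it can only be the first cluster in $X$. Move it to the left end of $X$ and put a pseudoblock directly after it. The two together occupy exactly the old cluster and the $L'$ given indices. The clusters still form a pattern, since the gap to the next cluster grows and any earlier cluster lies beyond the first pseudoblock. The last $L'$ free indices of $X$ are covered symmetrically.
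\item[(ii)] \emph{Cover a given interval of at most $L'$ free indices of $X$.} If it extends to an interval of $L'$ free indices, make that a pseudoblock. Otherwise the maximal free interval containing it is too short to lie between two clusters. That interval then reaches an end of $X$, and (i) covers it.
\end{enumerate}
Either operation covers $L'$ indices that are successive in the ordered list of free indices, and uncovers nothing.

Cover $I$ by (ii) with $X=[n]$. If this also covers $I'$, we are done. If not, then, since $\abs{I'}\le L'$, the part of $I'$ that is still free is an interval on one side $X$ of the new pseudoblock, say the right side. If $X$ has at least $L'$ free indices, cover this part by (ii). Otherwise $I\cup I'$ was contained in the last $2L'$ free indices of the initial configuration. In that case, start again and cover these by applying (i) twice from the right. In every case the result is a PIBS support containing $A\cup I\cup I'$. \hfill$\square$

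\begin{thebibliography}{12}

\bibitem{pati}
Y.~C. Pati, R.~Rezaiifar, and P.~S. Krishnaprasad, ``Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition,'' in \emph{Proc. 27th Asilomar Conf. Signals, Systems and Computers}, 1993, pp. 40--44.

\bibitem{eldar}
Y.~C. Eldar, P.~Kuppinger, and H.~B\"olcskei, ``Block-sparse signals: Uncertainty relations and efficient recovery,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~6, pp. 3042--3054, 2010.

\bibitem{candes}
E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, pp. 4203--4215, 2005.

\bibitem{wen}
J.~Wen, Z.~Zhou, Z.~Liu, M.-J. Lai, and X.~Tang, ``Sharp sufficient conditions for stable recovery of block sparse signals by block orthogonal matching pursuit,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~47, 2019; arXiv:1605.02894.

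\bibitem{liwen}
H.~Li and J.~Wen, ``A new analysis for support recovery with block orthogonal matching pursuit,'' arXiv:1811.02152, 2018.

\bibitem{kannu}
M.~A and A.~P. Kannu, ``Sinusoid signal estimation using generalized block orthogonal matching pursuit algorithm,'' in \emph{Proc. Int. Conf. Signal Processing and Communications (SPCOM)}, 2018, pp. 60--64.

\bibitem{mc}
S.~Mukhopadhyay and M.~Chakraborty, ``A two stage generalized block orthogonal matching pursuit (TSGBOMP) algorithm,'' arXiv:2008.08031, 2020. Journal version: \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.

\bibitem{foucart}
S.~Foucart, ``Hard thresholding pursuit: An algorithm for compressive sensing,'' \emph{SIAM J. Numer. Anal.}, vol.~49, no.~6, pp. 2543--2563, 2011.

\bibitem{bouchot}
J.-L. Bouchot, S.~Foucart, and P.~Hitczenko, ``Hard thresholding pursuit algorithms: Number of iterations,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~41, no.~2, pp. 412--435, 2016.

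\bibitem{needell}
D.~Needell and J.~A. Tropp, ``CoSaMP: Iterative signal recovery from incomplete and inaccurate samples,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~26, no.~3, pp. 301--321, 2009.

\bibitem{davenport}
M.~A. Davenport and M.~B. Wakin, ``Analysis of orthogonal matching pursuit using the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp. 4395--4401, 2010.

\bibitem{baraniuk}
R.~G. Baraniuk, V.~Cevher, M.~F. Duarte, and C.~Hegde, ``Model-based compressive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~4, pp. 1982--2001, 2010.

\end{thebibliography}
\end{document}
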